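# The Price of Convexity in Multiview Geometry with Known Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract** The linear program of Dalalyan and Keriven for robust structure from motion penalizes each reprojection error multiplied by a depth. We ask how much this weighting costs and whether a fast procedure can remove it. If the ratio of the largest to the smallest depth in the best reconstruction is $\kappa$, the program minimizes the unweighted cost up to the factor $\kappa$. We prove that every smaller factor is NP-hard to achieve. More generally, we determine the exact threshold for every convex loss. For least squares it is $(\kappa+1)^2/(4\kappa)$, and one second-order cone program attains it. With no bound on the depths, we prove that the factor $N^{1-\varepsilon}$ is NP-hard, where $N$ is the number of measurements. Hence $L_\infty$-minimization, which gives the factor $N$, is essentially optimal. Both lower bounds hold for identical, identically oriented cameras and for points seen in only two images.

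**Keywords** Structure from motion · Bundle adjustment · Convex relaxation · Hardness of approximation

## 1 Introduction

We study the recovery of camera locations and 3D points from images, when the calibrations and orientations of the cameras are given. Each reprojection error is then a linear function of the unknowns divided by a depth, which is linear as well. The largest error can be minimized by bisection [15]. Sums of errors, such as the least squares cost and its robust variants, are not convex.

Dalalyan and Keriven [9] obtain a robust estimator from a single linear program (LP). Their objective is convex because it leaves out the division by the depth, so distant points count more than near ones. They observe in [9, Section 4.3] that weights inversely proportional to the true depths would be preferable, and suggest estimating these weights in a first pass. This raises a question. *How much is lost by not knowing the depths, and how much of it can reweighting, or any other polynomial-time procedure, recover?*

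We answer this question in the worst case. Let $\kappa$ bound the ratio of the largest to the smallest depth in the reconstructions we compete with. Unless P = NP, the best possible approximation factors are the following.

| Cost | Best factor | Attained by |
|---|---|---|
| Robust cost of [9], depth ratio $\le\kappa$ | $\kappa$ | the unweighted LP of [9] |
| Least squares, depth ratio $\le\kappa$ | $(\kappa+1)^2/(4\kappa)$ | one cone program |
| Either cost, no bound on the depths | $N^{1-o(1)}$ | $L_\infty$-minimization |

In particular, no reweighting scheme improves the guarantee of the original LP. The upper bounds are elementary. Our main contribution is the matching lower bounds, which are realized by actual networks of cameras.

Section 2 sets up the problem. Section 3 describes the convex programs, and Section 4 states that they are optimal. Earlier work is discussed in Section 5. We conclude in Section 6 and give the proofs in Section 7.

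## 2 Reprojection costs with known rotations

We keep the notation of [9]. The cameras are $\mathbf K_i[\mathbf R_i|\mathbf t_i]$, with $\mathbf K_i$ and $\mathbf R_i$ known, and $\boldsymbol\theta$ collects the translations and the scene points. Each observed image point gives two scalar measurements. The $p$th measurement has a depth and a residual
$$d_p(\boldsymbol\theta)=\mathbf c_p^\top\boldsymbol\theta,\qquad r_p(\boldsymbol\theta)=\frac{\mathbf a_p^\top\boldsymbol\theta}{\mathbf c_p^\top\boldsymbol\theta},\qquad p=1,\dots,N.$$
All data are rational. A *reconstruction* is a vector $\boldsymbol\theta$ whose depths are all positive. Its *depth ratio* is $\max_p d_p/\min_p d_p$.

A *loss* is an even convex function $\rho:\mathbb R\to[0,\infty)$, not identically zero, whose zero set is $[-\sigma,\sigma]$ for a rational $\sigma\ge0$. Examples are $r^2$, Huber's loss and $(|r|-\sigma)_+$. We set
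$$\mathcal C_\rho(\boldsymbol\theta)=\sum_{p=1}^N\rho\big(r_p(\boldsymbol\theta)\big).$$
Let $\mathrm{OPT}_\rho(\kappa)$ be the infimum of $\mathcal C_\rho$ over the reconstructions of depth ratio at most $\kappa$, and $\mathrm{OPT}_\rho(\infty)$ its infimum over all reconstructions.

*Remark 1 (Scale)* Residuals are invariant under scaling of $\boldsymbol\theta$. In the definition of $\mathrm{OPT}_\rho(\kappa)$ we may therefore require $1\le d_p\le\kappa$ for all $p$.

*Remark 2 (The LP)* The estimator of [9] solves
$$\min\|\boldsymbol\omega\|_1\quad\text{s.t.}\quad|\mathbf a_p^\top\boldsymbol\theta-\omega_p|\le\sigma\,\mathbf c_p^\top\boldsymbol\theta,\quad\mathbf c_p^\top\boldsymbol\theta\ge1\quad\forall p.\tag{1}$$
Eliminating $\boldsymbol\omega$ shows that (1) is the case $\rho(r)=(|r|-\sigma)_+$ of the convex program
$$\min\sum_p d_p\,\rho(r_p)\quad\text{s.t.}\quad d_p\ge1\quad\forall p.\tag{2}$$

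## 3 Estimation by one convex program

### 3.1 The procedure

Fix $\kappa>1$. Consider measurements of which a fraction $\alpha$ has depth $\kappa$ and residual $r_+$, while the others have depth $1$ and residual $r_-$. Their mean depth $\mu$ and their depth-weighted mean residual $\bar r$ are given by
$$\mu=1-\alpha+\alpha\kappa,\qquad\beta=\frac{\alpha\kappa}{\mu},\qquad\bar r=(1-\beta)r_-+\beta r_+.\tag{3}$$
Define
$$\Lambda_\rho(\kappa)=\sup\frac{\rho(\bar r)}{(1-\alpha)\rho(r_-)+\alpha\rho(r_+)},\tag{4}$$
where the supremum is over $0<\alpha<1$ and $0\le r_-<r_+$ with $\rho(r_+)>0$.

For $u\in\mathbb R$ and $1\le d\le\kappa$, let
$$\rho_\kappa(u,d)=\inf\{\mathbb E\rho(Z):\ \mathbb ED=d,\ \mathbb E[DZ]=u\},\tag{5}$$
where $(D,Z)$ ranges over finitely valued random pairs in $\{1,\kappa\}\times\mathbb R$. The procedure minimizes
$$\Phi(\boldsymbol\theta)=\sum_p\rho_\kappa(\mathbf a_p^\top\boldsymbol\theta,\mathbf c_p^\top\boldsymbol\theta)\quad\text{s.t.}\quad1\le\mathbf c_p^\top\boldsymbol\theta\le\kappa\quad\forall p.\tag{6}$$
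For least squares this is a second-order cone program, with
$$\Phi(\boldsymbol\theta)=\sum_p\frac{(\mathbf a_p^\top\boldsymbol\theta)^2}{(\kappa+1)\,\mathbf c_p^\top\boldsymbol\theta-\kappa}.\tag{7}$$

**Theorem 1** *Let $\rho$ be a loss.*

*(i) Every solution of (2) has cost at most $\kappa\,\mathrm{OPT}_\rho(\kappa)$, simultaneously for all $\kappa$.*

*(ii) On the feasible set of (6), $\Phi$ is convex and $\Phi\le\mathcal C_\rho\le\Lambda_\rho(\kappa)\Phi$. Thus a point solving (6) up to the factor $1+\varepsilon$ has cost at most $(1+\varepsilon)\Lambda_\rho(\kappa)\,\mathrm{OPT}_\rho(\kappa)$.*

*(iii) Every minimizer of $\max_p|r_p|$ has cost at most $N\,\mathrm{OPT}_\rho(\infty)$.*

*Remark 3 (Running time)* Program (1) is solved exactly in polynomial time. In the variables $(\mathbf a_p^\top\boldsymbol\theta,\mathbf c_p^\top\boldsymbol\theta)_p$, the minimization of (7) can be confined to a bounded rational polytope. Its value is either zero, which an LP detects, or at least $2^{-\mathrm{poly}}$ in the input length. The ellipsoid method therefore reaches the factor $1+\varepsilon$ in polynomial time.

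*Remark 4 (Depth estimates)* Dividing $\mathbf a_p$ and $\mathbf c_p$ by a preliminary estimate of $d_p$ leaves the residuals unchanged. Theorem 1 then applies with $\kappa$ measuring the spread of the ratios of the depths to their estimates. For least squares, a spread of $1+\delta$ costs a factor of at most $1+\delta^2/4$.

### 3.2 Evaluation of constants

Let $S(\kappa)=\dfrac{(\kappa-1)\kappa^{1/(\kappa-1)}}{e\log\kappa}>1$ denote Specht's ratio.

**Proposition 1** *Every loss satisfies $S(\kappa)\le\Lambda_\rho(\kappa)\le\kappa$. If $\rho$ is Lipschitz, then $\Lambda_\rho(\kappa)=\kappa$. If $\rho(r)=|r|^q$ with $q>1$, then*
$$\Lambda_\rho(\kappa)=\max_{0\le\beta\le1}\big(1-\beta+\beta\kappa^{1/(q-1)}\big)^{q-1}(1-\beta+\beta/\kappa).$$
*This equals the Kantorovich constant $(\kappa+1)^2/(4\kappa)$ for $q=2$, and tends to $S(\kappa)$ as $q\to\infty$.*

For $\kappa=1.5$, $2$ and $4$, the least squares factor is $1.042$, $1.125$ and $1.563$. For instance, if the depths in the optimal reconstruction vary by at most a factor of two, (7) gives a root mean square error within $6.1\%$ of the global optimum. This needs no initialization and no assumption on the noise or on the visibility pattern.

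## 4 Optimality of the factors

Call a data set *simple* if all cameras have $\mathbf R_i=\mathbf I$ and the same calibration $\mathbf K_i=\mathrm{diag}(\varphi,\varphi,1)$, and each scene point is seen by exactly two cameras.

### 4.1 The case of bounded depth ratio

**Theorem 2** *Fix a loss $\rho$, a rational $\kappa>1$ and $1\le\lambda<\Lambda_\rho(\kappa)$. Given a simple data set and a rational $V>0$, it is NP-hard to distinguish between*
$$\mathrm{OPT}_\rho(\kappa)\le V\qquad\text{and}\qquad\mathrm{OPT}_\rho(\infty)>\lambda V.$$

The second alternative concerns all reconstructions. The lower bound thus applies even to procedures that know $\kappa$ and may return a reconstruction of any depth ratio.

By Proposition 1, the LP (1) has the best possible factor for every $\kappa$ and every $\sigma\ge0$, although it does not know $\kappa$. All convex losses with bounded influence have the same threshold $\kappa$. Since $S(\kappa)>1$, no convex loss admits an approximation scheme for any $\kappa>1$, unless P = NP.

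### 4.2 The case of unbounded depth ratio

**Theorem 3** *Fix a loss $\rho$ and $0<\varepsilon<1$. Given a simple data set with $N$ measurements and a rational $V>0$, it is NP-hard to distinguish between*
$$\mathrm{OPT}_\rho(\infty)\le V\qquad\text{and}\qquad\mathrm{OPT}_\rho(\infty)>N^{1-\varepsilon}V.$$

Thus the exponent of $N$ in Theorem 1(iii) cannot be lowered by any polynomial-time method, unless P = NP.

### 4.3 Discussion on assumptions

These results concern the value of the cost in the worst case. The hard networks are flexible, in the sense that their precise measurements leave many depths undetermined. They also contain repeated tracks and coincident camera centers. The results are therefore compatible with the success of reweighting on well-conditioned data.

In Theorem 2 the image coordinates belong to a finite set that depends only on $\rho,\kappa,\lambda$. In Theorem 3 they have $O(N)$ bits.

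## 5 Relation to previous work

The closest algorithmic work is that of Agarwal et al. [1]. They use depth bounds and convex envelopes of ratios [22] inside a branch-and-bound search, for triangulation and other problems of small dimension. Our function $\rho_\kappa$ is the convex envelope of $\rho(u/d)$ on the strip $1\le d\le\kappa$, so (6) rests on the same idea. Hartley and Seo [14] give a sufficient test for the global optimality of a local least squares solution. A recent survey of global solvers is [24]. These methods either take exponential time in the worst case or certify only some instances. The exact recovery theorems of [9, 13, 16] require assumptions on the data.

Structure from motion with missing data and unknown orientations is NP-hard [18]. So are general sum-of-ratios programs [11] and consensus maximization [8]. These results do not cover the special matrices of the known-rotation problem. For that problem we know of no earlier proof that least squares is NP-hard, and of no approximation threshold.

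The proof of Theorem 2 uses the biased long code [6, 10] and the usual randomized decoding of labels. Our camera gadgets are a form of von Staudt's addition by parallel lines. They have to keep all depths in $[1,\kappa]$ while also controlling reconstructions whose depths are arbitrary.

Theorem 3 rests on Proposition 2 below, which concerns sparse nonnegative solutions of linear systems. The classical lower bounds for such problems are of the form $2^{\log^{1-\varepsilon}N}$ [2, 3], which is too weak here, so we prove what we need. The proof combines local distributions in the style of Sherali and Adams [20] with the expanders of Guruswami, Umans and Vadhan [12]. Soundness against short lists appears in [5]. Gap amplification by dispersers and by hashed composition appears in [23] and [17].

## 6 Conclusion

With known rotations, the depth ratio determines exactly how well a convex loss of the reprojection errors can be minimized. The LP of [9] is optimal for its loss, one cone program is optimal for least squares, and $L_\infty$-minimization is essentially optimal when the depths are unrestricted. Better guarantees must use further properties of the data, such as the rigidity of the network.

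## 7 Proofs

### 7.1 Upper bounds

*Proof of Theorem 1* (i) Let $\hat{\boldsymbol\theta}$ solve (2), and let $\boldsymbol\theta$ have depths in $[1,\kappa]$. Then
$$\mathcal C_\rho(\hat{\boldsymbol\theta})\le\sum_pd_p(\hat{\boldsymbol\theta})\rho(r_p(\hat{\boldsymbol\theta}))\le\sum_pd_p(\boldsymbol\theta)\rho(r_p(\boldsymbol\theta))\le\kappa\,\mathcal C_\rho(\boldsymbol\theta).$$

(ii) Mixing laws in (5) shows that $\rho_\kappa$ is convex. The choice $Z=u/d$ gives $\rho_\kappa(u,d)\le\rho(u/d)$. It remains to show that
$$\rho\big(\mathbb E[DZ]/\mathbb ED\big)\le\Lambda_\rho(\kappa)\,\mathbb E\rho(Z).$$
Replacing $Z$ by $\mathbb E[\,|Z|\mid D]$ does not decrease the left side or increase the right side. So we may assume that $Z=r_-\ge0$ when $D=1$, and $Z=r_+\ge0$ when $D=\kappa$. If $r_-<r_+$ and $D$ is not constant, the inequality follows from (4), or both sides vanish. Otherwise $\bar r\le\mathbb EZ$, because $\beta\ge\alpha$. We then use Jensen's inequality and the bound $\Lambda_\rho\ge1$, which follows by letting $r_+\downarrow r_->\sigma$ in (4).

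(iii) Use $\rho(\max_p|r_p|)\le\mathcal C_\rho\le N\rho(\max_p|r_p|)$. ∎

*Proof of Proposition 1* Convexity, $1-\beta\le1-\alpha$ and $\beta\le\kappa\alpha$ give $\Lambda_\rho\le\kappa$. If $\rho$ is Lipschitz, then $\rho(r)/r$ has a finite positive limit at infinity. With $r_-=0$ and $r_+\to\infty$, the ratio in (4) tends to $\beta/\alpha$, which tends to $\kappa$ as $\alpha\to0$.

For $\rho=|r|^q$, Hölder's inequality gives
$$|\mathbb E[DZ]|^q\le\big(\mathbb ED^{q/(q-1)}\big)^{q-1}\,\mathbb E|Z|^q,$$
with equality for $Z\propto D^{1/(q-1)}$. This yields (7). Since $1/\mu=1-\beta+\beta/\kappa$, it also yields the formula for $\Lambda_\rho$. For $q=2$ the maximum is at $\beta=1/2$. As $q\to\infty$ the maximand converges uniformly to $\kappa^\beta/\mu$, whose maximum is $S(\kappa)$.

For the general lower bound, let $\psi(x)>\sigma$ be the solution of $\rho(\psi(x))=e^x$. Take $r_-=\psi(x)$ and $r_+=\psi(x+\log\kappa)$ in (4). The denominator is $\mu e^x$, so
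$$(1-\beta)\psi(x)+\beta\psi(x+\log\kappa)\le\psi\big(x+\log(\Lambda_\rho\mu)\big)\qquad\forall x\in\mathbb R.$$
Let $X_k$ be the random walk from $0$ whose steps are $\log\kappa-\log(\Lambda_\rho\mu)$ with probability $\beta$, and $-\log(\Lambda_\rho\mu)$ otherwise. Iterating the last inequality gives $\mathbb E\psi(X_k)\le\psi(0)$. If $\Lambda_\rho<\kappa^\beta/\mu$, the drift is positive and $\psi(X_k)\to\infty$ almost surely. This contradicts Fatou's lemma. ∎

### 7.2 Cameras that solve linear equations

From now on all data sets are simple. Image coordinates and residuals are divided by $\varphi$, so a residual $r$ costs $\rho(\varphi r)$. Camera $i$ has center $(\mathbf o_i,z_i)\in\mathbb R^2\times\mathbb R$.

A *track* $(i,i';\mathbf x,\mathbf x')$ is a scene point observed at $\mathbf x$ by camera $i$ and at $\mathbf x'$ by camera $i'$. Suppose it is reconstructed with depths $d,d'>0$ and projections $\mathbf y=\mathbf x-\mathbf r$, $\mathbf y'=\mathbf x'-\mathbf r'$. Then
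$$\Delta_z:=z_{i'}-z_i=d-d',\qquad\boldsymbol\Delta:=\mathbf o_{i'}-\mathbf o_i=d\mathbf y-d'\mathbf y'=d(\mathbf y-\mathbf y')+\Delta_z\mathbf y'.\tag{8}$$
Conversely, any solution of (8) with $d,d'>0$ defines such a point.

Fix $0\le\sigma_0\le1/20$. Let $\mathbf v\in\mathbb R^2$ satisfy $1\le\|\mathbf v\|\le1+\kappa$, and let $\mathbf v^\perp$ be its rotation by a right angle. Choose $\mathbf e\in\{-1,1\}^2$ with $\mathbf e\cdot\mathbf v^\perp=\|\mathbf v\|_1$. The *bar* $(i,i';\mathbf v)$ consists of the four tracks
$$\big(i,i';\ \mathbf v+j\mathbf v^\perp\pm\sigma_0\mathbf e,\ \ j\mathbf v^\perp\mp\sigma_0\mathbf e\big),\qquad j\in\{0,1\}.$$
In this subsection, implicit constants depend only on $\kappa$.

**Lemma 1** *(a) If $\Delta_z=0$ and $\boldsymbol\Delta=\ell\mathbf v$ with $\ell>0$, the bar can be reconstructed with all depths equal to $\ell$ and all residuals equal to $\pm\sigma_0$.*

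*(b) Suppose that both centers have norm at most $H$, and that all residuals of the bar are at most $\sigma_0+\eta$ in absolute value, with $\eta\le1/20$. Then $\Delta_z=O(\eta H)$ and $\boldsymbol\Delta=\ell\mathbf v+O(\eta H)$ for some $\ell>0$.*

*Proof* For (a), take $\mathbf y=\mathbf v+j\mathbf v^\perp$ and $\mathbf y'=j\mathbf v^\perp$.

For (b), each track has $\|\mathbf y-\mathbf y'-\mathbf v\|\le2\sqrt2(2\sigma_0+\eta)\le1/2$. So (8) gives $d,d'=O(H)$. The function $g_j(\mathbf y)=\mathbf v^\perp\cdot\mathbf y-j\|\mathbf v\|^2$ vanishes at $\mathbf v+j\mathbf v^\perp$ and at $j\mathbf v^\perp$, and
$$\mathbf v^\perp\cdot\boldsymbol\Delta-j\|\mathbf v\|^2\Delta_z=d\,g_j(\mathbf y)-d'g_j(\mathbf y').$$
For the track with the upper signs, $g_j(\mathbf y)\ge-\eta\|\mathbf v\|_1$ and $g_j(\mathbf y')\le\eta\|\mathbf v\|_1$. The left side is therefore at least $-O(\eta H)$. The track with the lower signs gives the opposite bound.

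Taking $j=0$ and then $j=1$, we get $\mathbf v^\perp\cdot\boldsymbol\Delta=O(\eta H)$ and $\Delta_z=O(\eta H)$. Finally, $\mathbf v\cdot\boldsymbol\Delta=d\,\mathbf v\cdot(\mathbf y-\mathbf y')+O(\eta H)$, and the first term on the right is positive. ∎

An *additive system* is a finite set of equations of the forms
$$t'=t,\qquad t'=\kappa t,\qquad t_1+t_2=t_3+t_4,$$
with one distinguished variable $s$. Given such a system and $b\in[0,1]$, we build a network from a camera $O$, intended to lie at the origin, and the following parts. All intended heights $z_i$ are zero.

- For each variable $t$, add cameras $E_t,E'_t$ intended at $(t,0),(0,t)$. Add the bars $(O,E_t;(1,0))$, $(O,E'_t;(0,1))$ and $(E_t,E'_t;(-1,1))$.
- For each equation $t'=ct$, add the bar $(E_t,E'_{t'};(-1,c))$.
- For each equation $t_1+t_2=t_3+t_4$, add cameras $P,P',Q$ intended at $(t_1,t_2),(t_3,t_4),(t_1+t_2,0)$. Add the bars $(E_{t_1},P;(0,1))$, $(E'_{t_2},P;(1,0))$ and $(P,Q;(1,-1))$. Add the same three bars with $t_3,t_4,P'$ in place of $t_1,t_2,P$, and the bar $(O,Q;(2,0))$.
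- Add a camera $G$ intended at $(0,-bs)$, with the bars $(G,E'_s;(0,1+b))$ and $(G,E_s;(1,b))$.

**Lemma 2** *(a) A positive solution of the system gives a reconstruction with the cameras at their intended positions and all residuals equal to $\pm\sigma_0$. Its depths lie between the smallest and the largest variable.*

*(b) Let $\eta$ be small enough in terms of $\kappa$. Consider a reconstruction whose residuals are at most $\sigma_0+\eta$ in absolute value, translated so that $O$ is at the origin. Then there are positive values of the variables, with maximum $T$, such that every equation holds up to $O(\eta T)$ and every camera is within $O(\eta T)$ of its intended position.*

*Proof* In (a), the length $\ell$ of each bar is a variable or the mean of two variables, and Lemma 1(a) applies.

For (b), let $H$ be the largest norm of a center. Define $t$ as the number $\ell$ that Lemma 1(b) gives for the bar from $O$ to $E_t$. The following statements hold up to $O(\eta H)$.

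All heights vanish, since each camera is within two bars of $O$. The three bars of a variable put $E_t$ at $(t,0)$ and $E'_t$ at $(0,t)$. A bar with vector $(-1,c)$ then gives $t'=ct$. The bars parallel to the axes put $P$ and $P'$ at their intended positions and $Q$ on the first axis. The two diagonal bars show that the abscissa of $Q$ equals both $t_1+t_2$ and $t_3+t_4$. The last two bars put $G$ at $(0,-bs)$.

Each of these deductions uses a bounded number of bars, so the constants do not depend on the size of the system. It follows that $H\le2T+O(\eta H)$, and hence $H\le3T$. ∎

### 7.3 Proof of Theorem 2

A Label Cover instance consists of a biregular bipartite graph with sides $U,U'$, and a map $\pi_e:[R]\to[R]$ for each edge $e=(u,u')$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u'$ to the label of $u$. For every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish satisfiable instances from those of value at most $\delta$, that is, those in which no labeling satisfies more than a fraction $\delta$ of the edges [4, 19].

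To such an instance we associate an additive system. Its variables are $s$ and $t_{u,F}$, for $u\in U\cup U'$ and $F\subset[R]$. Its equations are
$$\begin{gathered}t_{u,\emptyset}=s,\qquad t_{u,[R]}=\kappa s,\qquad t_{u,F\cup\{k\}}+s=t_{u,F}+t_{u,\{k\}}\quad(k\notin F),\\ t_{u,F}=t_{u',\pi_e^{-1}(F)}\quad(e=(u,u')).\end{gathered}\tag{9}$$
Let $\mathbb P$ be the law under which $u$ is uniform in $U$ and $F$ contains each label independently with probability $\alpha$. Let $\mu$ be as in (3), and put $\Gamma=2(\kappa+2)$.

**Lemma 3** *(a) If the instance is satisfiable, (9) has a solution with values in $\{1,\kappa\}$ such that $s=1$ and $\mathbb P(t_{u,F}=\kappa)=\alpha$.*

*(b) Let $0<\tau<1$, and suppose that the value is at most $\delta=\tau^3/\Gamma^2$. There is $\zeta=\zeta(\kappa,\tau,R)>0$ with the following property. If positive numbers with maximum $T$ satisfy (9) up to $\zeta T$, then $T\le\Gamma s$ and $\mathbb P(|t_{u,F}/s-\mu|>\tau)\le\tau$.*

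*Proof* For (a), put $t_{u,F}=\kappa$ if $F$ contains the label of $u$, and $t_{u,F}=1$ otherwise.

For (b), set $\nu_u(k)=t_{u,\{k\}}-s$. Induction on $|F|$ gives
$$\Big|t_{u,F}-s-\sum_{k\in F}\nu_u(k)\Big|\le R\zeta T,\qquad\Big|\sum_k\nu_u(k)-(\kappa-1)s\Big|\le2R\zeta T.\tag{10}$$
Apply the first bound to $F=\{k:\nu_u(k)<0\}$. Since $t_{u,F}>0$, the negative part of $\nu_u$ has mass at most $s+R\zeta T$. Therefore
$$\|\nu_u\|_1\le(\kappa+1)s+4R\zeta T,\qquad T\le(\kappa+2)s+5R\zeta T.$$
For $\zeta\le1/(10R)$ this gives $T\le\Gamma s$ and $\|\nu_u\|_1\le\Gamma s$. Normalize so that $s=1$.

Label the vertices independently, giving $u$ the label $k$ with probability at least $|\nu_u(k)|/\Gamma$. For an edge $e=(u,u')$, (9) and (10) give
$$\sum_{k'\in\pi_e^{-1}(k)}|\nu_{u'}(k')|\ge|\nu_u(k)|-2R\zeta\Gamma.$$
So $e$ is satisfied with probability at least $\Gamma^{-2}\|\nu_u\|_2^2-2R\zeta$. By regularity, $\mathbb E\|\nu_u\|_2^2\le\Gamma^2(\delta+2R\zeta)$.

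Given $u$, the sum $\sum_{k\in F}\nu_u(k)$ has mean $\alpha\sum_k\nu_u(k)$ and variance at most $\|\nu_u\|_2^2/4$. With (10), this gives
$$\big(\mathbb E(t_{u,F}-\mu)^2\big)^{1/2}\le\tfrac12\Gamma\sqrt{\delta+2R\zeta}+3R\zeta\Gamma.$$
For small $\zeta$ the right side is at most $\tau^{3/2}$, and Chebyshev's inequality completes the proof. ∎

**Parameters.** By (4) and continuity, we can choose rational $\alpha,r_-,r_+$ and $0<\varepsilon<\bar r$ such that
$$(1-\varepsilon)\rho(\bar r-\varepsilon)>\lambda\big[(1-\alpha)\rho(r_-)+\alpha\rho(r_+)\big].\tag{11}$$
Let $g(t)=\gamma_0-\gamma_1/t$, where $\gamma_1=\kappa(r_+-r_-)/(\kappa-1)$ and $\gamma_0=r_-+\gamma_1$. Then $g(1)=r_-$ and $g(\kappa)=r_+$. Since $tg(t)$ is affine, we also have $g(\mu)=\bar r$.

Choose a rational $0<\tau\le\min(\varepsilon,1/2)$ so small that
$$\tau\sigma\le\frac1{20},\qquad2\tau\gamma_1\le1,\qquad\frac{(1+4\tau r_+)\gamma_1}{\mu-\tau}\le\frac{\gamma_1}{\mu}+\frac\varepsilon2.\tag{12}$$
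This fixes $\delta$, $R$ and $\zeta$. Finally, let $\eta>0$ be small enough in terms of all the preceding constants. None of these numbers depends on the size of the instance.

**The data set.** Take $\varphi=1/\tau$, and build the network of (9) with $\sigma_0=\tau\sigma$ and $b=2\tau\gamma_1$. For each $u\in U$ and $F\subset[R]$, add copies of the *probe* track
$$\big(G,E_{t_{u,F}};\ (1,2\tau\gamma_0),\ \mathbf 0\big),$$
in number proportional to $\mathbb P(u,F)$. Since $\alpha$ is rational, this can be done with $n_0=O(|U|)$ probes. Then repeat each track of each bar $W=O(n_0)$ times, where
$$W\rho(\sigma+\eta/\tau)\ge2n_0\,\rho(r_+).\tag{13}$$

**Satisfiable instances.** Use Lemmas 3(a) and 2(a). The bars cost nothing. A probe has $\boldsymbol\Delta=(t,2\tau\gamma_1)$ with $t\in\{1,\kappa\}$. By (8), it can be reconstructed at depth $t$ with $\mathbf r=-\mathbf r'=(0,\tau g(t))$. All depths lie in $[1,\kappa]$, so
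$$\mathrm{OPT}_\rho(\kappa)\le2n_0\big[(1-\alpha)\rho(r_-)+\alpha\rho(r_+)\big].\tag{14}$$

**Instances of value at most $\delta$.** We claim that every reconstruction costs at least $2n_0(1-\varepsilon)\rho(\bar r-\varepsilon)$. If all $W$ copies of some track have a residual larger than $\sigma_0+\eta$ in absolute value, this follows from (13).

Otherwise, choose for each track of each bar a copy with no such residual, and apply Lemma 2(b). For small $\eta$, Lemma 3(b) applies to the resulting values. Rescale so that $s=1$. Then every camera is within $O(\eta)$ of its intended position, and at least $(1-\varepsilon)n_0$ probes have $t\ge\mu-\tau$.

Consider such a probe. If one of its residuals exceeds $2\tau r_+$ in absolute value, it costs at least $\rho(2r_+)\ge2\rho(\bar r-\varepsilon)$. If not, we use (8), which reads
$$d(1-r_1+r'_1)=t+O(\eta),\qquad d(2\tau\gamma_0-r_2+r'_2)=2\tau\gamma_1+O(\eta).$$
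Both right sides are positive. Dividing the second equation by the first gives
$$2\tau\gamma_0-r_2+r'_2\le(1+4\tau r_+)\frac{2\tau\gamma_1}{\mu-\tau}+O(\eta).$$
By (12), $(r_2-r'_2)/\tau\ge2\bar r-\varepsilon-O(\eta/\tau)\ge2(\bar r-\varepsilon)$. Since $\rho$ is even and convex, the probe again costs at least $2\rho(\bar r-\varepsilon)$. This proves the claim.

In view of (11), the theorem follows with $V=cn_0$, where $c$ is a rational constant such that $V$ slightly exceeds the right side of (14). ∎

### 7.4 Sparse nonnegative solutions

**Lemma 4** *Fix an integer $L\ge1$. Given $n$, $K\ge2$ and $0<\delta\le1/2$, one can construct in time polynomial in $n,K,1/\delta$ a family of $\mathbb F_2$-linear maps $h_1,\dots,h_M$ on $\mathbb F_2^n$, where $2\le M=O((n\log K/\delta)^{L+1})$. The maps take values in a space of size at most $MK^{1+1/L}$, and:*

*(a) $\sum_j|h_j(A)|\ge(1-\delta)M|A|$ whenever $|A|\le K$;*

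*(b) for every random vector $X$ taking at most $K$ values, there are an index $j$ and a map $\psi$ with $\Pr[\psi(h_j(X))\ne X]\le\delta$.*

*Proof* We use [12, Theorem 3.3]. Let $E$ be irreducible of degree $n$ over $\mathbb F_M$. Join each polynomial $f$ of degree less than $n$ to the $M$ vectors
$$\big(y,\ f(y),\ (f^{a}\bmod E)(y),\ \dots,\ (f^{a^{m-1}}\bmod E)(y)\big),\qquad y\in\mathbb F_M.$$
The theorem states that every set $A$ of at most $a^m$ polynomials has at least $(M-(n-1)(a-1)m)|A|$ neighbors.

Let $c$ be the least power of two with $c\ge n\lceil\log_2K\rceil/\delta$. Take $a=c^L$, $M=c^{L+1}$ and $m=\lceil\log_aK\rceil$. Let $h_y(f)$ consist of the last $m$ coordinates above, for $f$ with coefficients in $\mathbb F_2$. These maps are linear because $a$ is a power of two, as noted in [7]. Their values lie in a space of size $M^m\le(aK)^{1+1/L}=MK^{1+1/L}$, and (a) holds because $nam\le\delta M$. The polynomial $E$ can be found in deterministic polynomial time [21].

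For (b), let $\psi$ return a most probable preimage. It succeeds with probability $\int_0^1|h_j(\{x:\Pr[X=x]>t\})|\,dt$. By (a), the average of this quantity over $j$ is at least $1-\delta$. ∎

**Proposition 2** *Fix $\varepsilon>0$. From a sufficiently large 3CNF formula one can compute in polynomial time a system of equations of the forms $y_a+y_b=y_c$, $y_a=y_b$ and $y_a=0$, a set $Y$ of its unknowns, an unknown $w\in Y$, and positive integers $k_-,k_+$. If $n_1$ is the total number of unknowns and equations, then $k_+/k_-\ge n_1^{1-\varepsilon}$. Moreover:*

*(a) the only solution that is nonnegative on $Y$ and has $w=0$ is zero;*

*(b) if the formula is satisfiable, some nonnegative solution with $w=1$ has at most $k_-$ nonzero entries in $Y$;*

*(c) otherwise, every solution that is nonnegative on $Y$ and has $w=1$ has at least $k_+$ nonzero entries in $Y$.*

*Proof* We may assume that the number $n$ of Boolean variables is a power of two, and that there are $m\le8n^3$ clauses. Fix a large integer $L$ and put $K=n^{66L}$.

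**Step 1: a block.** Apply Lemma 4 with its parameter $L$ equal to $1$ and with $\delta=1/(mn^2)$. Let $\mathcal H$ consist of the resulting maps and, for each clause, the projection onto its variables. A *feature* is a pair $(f,J)$, where $f\in\mathcal H$ and $J\subset[n]$ is a dyadic interval. Its value at $x\in\mathbb F_2^n$ is $f_J(x)=f(x_J)$, where $x_J$ is $x$ with the coordinates outside $J$ set to zero.

For each set $\mathcal F$ of at most five features, and each joint value $z$ that they attain on $\mathbb F_2^n$, introduce an unknown $y(\mathcal F,z)\ge0$. These values can be listed by linear algebra. The unknown for $\mathcal F=\emptyset$ is called the *mass*. We impose two kinds of equations.

- If $\mathcal F'$ is $\mathcal F$ with one feature added, then $y(\mathcal F,z)$ is the sum of $y(\mathcal F',z')$ over the extensions $z'$ of $z$.
- If $f$ is the projection for a clause and $z$ falsifies that clause, then $y(\{(f,[n])\},z)=0$.

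There are $O(n^{13}\log^2K)$ features, hence at most $n^{66}=K^{1/L}$ sets $\mathcal F$. Each feature takes at most $K^3$ values, so the equations have total length $O(K^{16})$. Every unknown is bounded by the mass. A satisfying assignment gives a solution of any prescribed mass with at most one nonzero unknown for each $\mathcal F$.

**Step 2: sparse solutions of a block.** We show that if a solution of positive mass has at most $K$ nonzero entries, then the formula is satisfiable. Normalize the mass to one. The solution is then a consistent family of probability laws, so every event involving at most five features has a well-defined probability.

We claim that for each dyadic interval $J$ there are $h\in\mathcal H$ and a map $\psi$ with values in $\mathbb F_2^n$ such that
$$\Pr\big[f_J\ne f(\psi(h_J))\big]\le\frac{(|J|^2-1)\,\delta}{3}\qquad\text{for all }f\in\mathcal H.\tag{15}$$

Let $J=\{i\}$, and let $e_i$ be the $i$th unit vector. Lemma 4(a) with $A=\{0,e_i\}$ gives an $h$ with $h(e_i)\ne0$. Then $h_J$ determines $x_J$, and the probability in (15) is zero.

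Now let $J$ have halves $J'$ and $J''$, for which (15) holds with $(h',\psi')$ and $(h'',\psi'')$ and with right side $\delta'$. Put
$$X=\psi'(h'_{J'})+\psi''(h''_{J''}).$$
This is a function of two features, and it takes at most $K$ values. On attainable values we have $f_J=f_{J'}+f_{J''}$. Using the linearity of $f$ and the joint law of the five features $h'_{J'},h''_{J''},f_{J'},f_{J''},f_J$, we get
$$\Pr[f_J\ne f(X)]\le2\delta'\qquad\text{for all }f\in\mathcal H.$$
Choose $h$ and $\psi$ for $X$ by Lemma 4(b). In the joint law of $h'_{J'},h''_{J''},h_J,f_J$,
$$\Pr[f_J\ne f(\psi(h_J))]\le\Pr[f_J\ne f(X)]+\Pr[h_J\ne h(X)]+\Pr[\psi(h(X))\ne X]\le4\delta'+\delta.$$
This proves (15).

For $J=[n]$, (15) shows that the random assignment $\psi(h_{[n]})$ falsifies each clause with probability less than $n^2\delta=1/m$. This assignment is a function of a single feature, so the union bound applies to its law. Some value of it therefore satisfies all clauses.

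**Step 3: composition.** We arrange blocks in $L$ levels. Level 1 is a single block, with mass $w$. Suppose that level $l<L$ has been built, and index its unknowns by binary strings of length $O(\log K)$. Apply Lemma 4 to these strings with the parameters $L$, $K^l$ and $\delta=1/2$. This gives $M_l=(\log K)^{O(1)}$ maps $h_j$.

Level $l+1$ has one block for each index $j$ and each value $z$. The mass of this block is set equal to the sum of the unknowns $y_a$ of level $l$ with $h_j(a)=z$. There are at most $M_l^2K^{l+1}$ such blocks.

Let $Y$ consist of the unknowns of all blocks. Split long sums by introducing partial sums as unknowns outside $Y$. Then $n_1\le K^{L+17}$ for large $n$, and (a) follows level by level.

If the formula is satisfiable, use the solution from Step 1 in each block. Level 1 has at most $K^{1/L}$ nonzero entries, and level $l+1$ has at most $M_lK^{1/L}$ times as many as level $l$. The total is at most $k_-=K^2$.

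If the formula is unsatisfiable, each block of positive mass has more than $K$ nonzero entries, by Step 2. Suppose that level $l$ has at least $K^l$ nonzero entries. Applying Lemma 4(a) to $K^l$ of them, we find at least $M_lK^l/2\ge K^l$ blocks of positive mass in level $l+1$. By induction, level $L$ has at least $k_+=K^L$ nonzero entries.

It remains to choose $L$ so that $L-2\ge(1-\varepsilon)(L+17)$. ∎

### 7.5 Proof of Theorem 3

Apply Proposition 2 with $\varepsilon/2$, and put $B=3n_1$. We will use the following standard bound.

(∗) *Add to the system any constraints that compare single unknowns with $0$ or $1$. If the result is infeasible, it remains infeasible when each constraint is relaxed by $2^{-B}$.*

To see this, write the constraints as weak inequalities with integer data. Their coefficient rows have norm less than $3$. By Farkas' lemma and Cramer's rule, some nonnegative integer combination of at most $n_1+1$ of them reads $0\le-k$ with $k\ge1$, and its multipliers are absolute values of minors. By Hadamard's inequality, the multipliers sum to at most $(n_1+1)3^{n_1}<2^B$. This proves (∗).

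**The data set.** Introduce a variable $s$ and a doubling chain
$$y^{(0)}=s,\qquad y^{(j+1)}=y^{(j)}+y^{(j)}\quad(0\le j<B),$$
whose last member $y^{(B)}$ is $w$. Substitute $t=s+y$ for every unknown $y$. This gives an additive system with $\kappa=2$. For instance, $y_a+y_b=y_c$ becomes $t_a+t_b=t_c+s$.

Build the network of this system with $\sigma_0=b=0$. For each $a\in Y$, add a *probe* made of the three tracks
$$(O,E_s;(1,0),\mathbf 0),\qquad(O,E_{t_a};(1,0),\mathbf 0),\qquad(E_s,E_{t_a};(1,\tau),\mathbf 0).\tag{16}$$
Here $\tau=\eta/k_+$ and $\eta=c_0\,2^{-4B}$, where $c_0>0$ is a small absolute rational constant. Take $\varphi=100(\sigma+1)/\tau$. The bars are not repeated, so $N=O(n_1)$.

**Satisfiable formulas.** Take $s=1$ and $2^B$ times the solution of Proposition 2(b). By Lemma 2(a), the bars can be fitted exactly, and so can the first two tracks of each probe.

If $y_a>0$, reconstruct the third track at depth $y_a$, with a single nonzero residual equal to $\tau$. If $y_a=0$, move $E_{t_a}$ by $\xi(1,\tau)$, where $\xi>0$, and fit the third track exactly at depth $\xi$. Keep all other scene points fixed. The residuals created by these moves tend to zero with $\xi$. Hence
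$$\mathrm{OPT}_\rho(\infty)\le k_-\,\rho\big(100(\sigma+1)\big).\tag{17}$$

**Unsatisfiable formulas.** We show that
$$\mathrm{OPT}_\rho(\infty)\ge k_+\,\rho(\sigma+1).\tag{18}$$
By convexity, a single residual larger than $\eta=k_+\tau$ in absolute value already costs this much. So assume that there is none, apply Lemma 2(b), and put $y=t-s$.

The equations hold up to $O(\eta T)$. The chain gives $y^{(j)}=2^js+O(2^j\eta T)$. For $a\in Y$, the first coordinate of (8) for the third track in (16) gives $y_a\ge-O(\eta T)$, because the depth is positive.

We first show that $T\le2^{2B+3}s$. If not, all members of the chain, including $w$, are at most $2^{-B-2}T$ in absolute value. Some other unknown then has $y_a=T-s\ge T/2$. Dividing all unknowns by $y_a$, we satisfy up to $2^{-B}$ the equations, nonnegativity on $Y$, and the constraints $w=0$ and $y_a=1$. This contradicts (∗) and Proposition 2(a).

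Now rescale so that $s=1$. Then $\eta T\le8c_0\,2^{-2B}$. Let $I=\{a\in Y:y_a<1\}$. The vector $2^{-B}y$ satisfies up to $2^{-B}$ the equations, nonnegativity on $Y$, and the constraints $w=1$ and $y_a\le0$ for $a\in I$. By (∗), these constraints have an exact solution. Proposition 2(c) therefore gives $|Y\setminus I|\ge k_+$.

Fix $a\in Y\setminus I$, so that $t_a\ge2$. Suppose that all residuals of its probe are at most $\tau/100$ in absolute value. Each center is within $1/10$ of its intended position. By (8), each of the three tracks then has $|\Delta_z|\le t_a/10$ and $d\le2t_a$. If its first observed point is $(1,\vartheta)$, where $\vartheta\in\{0,\tau\}$, then (8) also gives
$$|\Delta_2-\vartheta\Delta_1|\le\frac{\tau}{100}\big(4d+2|\Delta_z|\big)\le0.09\,\tau t_a.$$
The vector $\boldsymbol\Delta$ of the second track is the sum of those of the first and the third. Combining the three inequalities, we find that the third track has $\tau\Delta_1\le0.27\,\tau t_a$. But for this track $\Delta_1\ge t_a-1.2\ge0.4\,t_a$, which is a contradiction.

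So each of at least $k_+$ probes costs at least $\rho(\varphi\tau/100)=\rho(\sigma+1)$, and (18) follows.

The ratio of the bounds (18) and (17) is at least a positive constant times $n_1^{1-\varepsilon/2}$, and $N=O(n_1)$. The theorem follows with $V=k_-\lceil\rho(100(\sigma+1))\rceil$. ∎
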